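\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{How Large Must a Replay Buffer Be?\\
An Exponential Memory--Regret Tradeoff at Full Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much an agent must remember in order to learn in an average-reward Markov decision process (MDP) whose action values are linear in $d$ features. We measure memory in transitions stored at the full working precision of $b$ bits per coordinate. We exhibit a class of uniformly mixing two-action MDPs on which a coreset of $d$ transitions gives regret at most $db$. On the same class, every algorithm whose memory is the size of $B$ transitions does essentially no better than random play for $\exp(\widetilde\Omega((d/B)^{1/12}))$ steps, whatever it stores and however much it computes. This holds for every $b$ above a fixed polynomial in $d$. For polynomial $b$, the memory needed to learn in polynomially many steps is therefore $d^2b$ bits, up to logarithmic factors. The same threshold holds for learning halfspaces and for noiseless linear regression from a stream of independent examples.
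\end{abstract}

\section{Introduction}

Reinforcement learning systems with function approximation commonly keep a buffer of past transitions. Lazi\'c, Yin, Abbasi-Yadkori and Szepesv\'ari \cite{lazic} offered one reason for doing so. They proved an $O(\sqrt T)$ regret bound for \textsc{Politex} \cite{politex}, interpreted replay as a way to implement its updates with a single network, and proposed keeping only a coreset when memory is scarce. Their analysis does not say how small the buffer can be, or whether some other algorithm could do without it. Their bound also grows polynomially in $1/\sigma$, where $\sigma^2$ lower-bounds the eigenvalues of the feature covariance.

We show that these two issues are linked. To replace the polynomial dependence on $1/\sigma$ by a polylogarithmic one, an algorithm needs memory for nearly $d$ transitions at full precision, even in MDPs that mix in one step. With room for $d^{1-\delta}$ transitions, regret stays linear for $\exp(d^{\Omega(\delta)})$ steps. With room for $d$, it is bounded on the same instances by $O(d\log(1/\sigma))$. The lower bound covers every use of memory, including prioritized replay, coresets, sketches, low-rank preconditioners and network weights.

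The main difficulty is that the memory budget grows with the precision of the problem. A lower bound of $d^2$ bits, for example, says nothing about replay once $b>d$, because it does not allow the learner to store even one example. Our learner may store almost $d$ examples or weight vectors at a precision that suffices to solve the problem. We prove that such a learner still needs $\widetilde\Omega(d^2b)$ bits. The published lower bounds that we know for linear regression from independent examples give sample sizes polynomial in the dimension and the precision, whereas ours is exponential in a power of $d$.

The hard instance hides the reward under $m+1$ layers of Gaussian noise, each at a much finer scale than the one before. We show that, as seen from below a layer, a bounded-memory function of $2s$ examples behaves like a function of only $s$ examples. Applying this $m$ times reduces $2^m$ rounds of interaction to $s$ examples, too few to remove the last layer.

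Our contributions are the tight memory threshold (Theorems~\ref{thm:upper} and~\ref{thm:lower}) and the reduction behind it (Lemma~\ref{lem:rank}). The result requires $b\ge d^C$ for an absolute constant $C$, so it concerns exponentially ill-conditioned features.

\section{Setting and Notation}

At round $t$ the agent sees a state $x_t$, takes an action $a_t$, and receives $r(x_t,a_t)\in[0,1]$. Its regret is $R_T=\sum_{t\le T}(J_*-r(x_t,a_t))$, where $J_*$ is the optimal average reward.

\begin{definition}[The class $\cM(d,b)$]
States are drawn independently from an unknown distribution on the unit ball of $\R^d$ with $\E[xx^\top]\succeq2^{-b}I$. The actions are $\pm1$ and the features are $\phi(x,a)=ax$. There is an unknown $w$ with $\|w\|\le2^{b/2}$ such that the label $y(x)=\langle w,x\rangle$ lies in $\{\pm1\}$ for every state. The reward is $r(x,a)=(1+a\,y(x))/2$.
\end{definition}

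These MDPs have $J_*=1$ and satisfy the structural assumptions of \cite{lazic}. Every policy has ergodicity coefficient zero. Every action-value function equals $\langle w/2,\phi\rangle$ up to the usual additive constant. Feature excitation holds for every policy with $\sigma^2=2^{-b}$.

\begin{definition}[Learner with $M$ bits]
Between rounds the learner keeps only a string $z_t\in\{0,1\}^M$. It chooses $a_t$ from $(z_t,x_t)$, and $z_{t+1}$ from $(z_t,x_t,a_t,r(x_t,a_t))$. Both rules are arbitrary measurable maps and may be randomized and depend on $t$. The current state is observed exactly.
\end{definition}

One transition at precision $2^{-b}$ takes about $db$ bits, so $M=Bdb$ corresponds to a buffer of $B$ transitions.

Logarithms are base two. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\B$ for its unit ball in the space at hand. For matrices indexed by memory states, $\|\cdot\|_{\rm row}$ is the largest absolute row sum. A \emph{contraction} is an invertible square matrix of operator norm at most one. The Fourier transform of a measure is $\widehat\mu(\Xi)=\int e^{-i\langle\Xi,X\rangle}\mu(dX)$, and likewise for functions.

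The symbol $\Lambda$ denotes a quantity between $1$ and $2^{d^{O(1)}}$ that may change between occurrences. It depends only on $d$, and in particular not on $b$, $M$ or the learner. A power of $\Lambda$ with exponent polynomial in $d$ is again written $\Lambda$.

\section{Related Work}

\textbf{Regret with linear value functions.} The average-reward guarantees for \textsc{Politex} \cite{politex,lazic} and MDP-EXP2 \cite{wei} rely on feature excitation. In episodic problems, Weisz et al.\ \cite{weisz} remove that assumption and obtain sample bounds polylogarithmic in the feature and weight norms, with no restriction on memory.

\textbf{Experience replay.} Replay goes back to Lin \cite{lin}. Recent work uses it to counter Markovian dependence \cite{nakul} and to implement dual averaging \cite{peng}, and studies how to compress the buffer \cite{panahi}. Our states are independent and our value functions do not change with the policy. The need for memory here has a different source, the geometry of the features.

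\textbf{Memory--sample tradeoffs.} Raz \cite{raz} proved that learning parities takes quadratic memory or exponentially many examples. Real-valued regression behaves differently, since gradient methods make steady progress with little memory. For isotropic Gaussian regression to accuracy $\eps$, Sharan, Sidford and Valiant \cite{ssv} proved that $d^2/4$ bits force $\Omega(d\log\log(1/\eps))$ examples. This was recently improved to $\Omega(d\log(1/\eps))$ \cite{openai}. The former paper also asks whether ill-conditioning separates low-memory methods from second-order ones. Dagan et al.\ \cite{dagan} prove quadratic memory bounds for one pass over a fixed data set. Kelner et al.\ \cite{kelner} give a low-memory algorithm whose sample size is exponential in the number of scales of the covariance. Our bound shows that some exponential dependence is necessary.

\textbf{Memory--query tradeoffs.} Strong bounds are known for optimization and feasibility with an oracle \cite{marsden,blanchard,menart,yu}. Our use of many scales, each multiplying the running time, follows Blanchard \cite{blanchard}. An oracle can withhold the fine scales until it is queried appropriately. A random example contains all scales at once and can be stored for later decoding, so we need a different analysis.

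\textbf{Techniques.} Our decompositions are continuous relatives of the density-restoring partitions in communication lifting \cite{glmwz,gpw} and of zooming in the Grassmann graph \cite{kms}. Hiding data behind a random subspace comes from leakage-resilient cryptography \cite{bkkv}. We also use Frostman-type conditions and Fourier estimates from projection theory \cite{mattila}.

\section{Algorithm}

The upper bound uses a coreset that is an approximate barycentric spanner \cite{ak}. The buffer holds $d$ pairs $(c_i,y_i)$, initially $c_i=2^{-b}e_i$ and $y_i=0$. Each round proceeds as follows.
\begin{enumerate}
\item Truncate the coordinates of the state toward zero to $b$ binary places, obtaining $\bar x$. Solve $\bar x=\sum_i\lambda_ic_i$.
\item Play $a=\operatorname{sign}\sum_i\lambda_iy_i$, breaking ties arbitrarily. Recover the label $y=a(2r-1)$ from the reward.
\item If $|\lambda_i|>2$ for some $i$, replace one such pair by $(\bar x,y)$.
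\end{enumerate}

\begin{theorem}[$d$ transitions suffice]\label{thm:upper}
If $2^{b/2}>(2d+1)\sqrt d$, this algorithm has $R_T\le db$ for every $T$ and every MDP in $\cM(d,b)$. It keeps $O(d^2b)$ bits.
\end{theorem}

\begin{proof}
Every stored pair satisfies $|\langle w,c_i\rangle-y_i|\le\sqrt d\,2^{-b/2}$, and so does $(\bar x,y)$. In a round without a replacement, $|\sum_i\lambda_iy_i-y|\le(2d+1)\sqrt d\,2^{-b/2}<1$, so the reward is one. Each replacement at least doubles $|\det(c_1,\dots,c_d)|$, which starts at $2^{-db}$ and never exceeds one.
\end{proof}

\section{Regret Lower Bound}\label{sec:lower}

\begin{theorem}[Nearly $d$ transitions are necessary]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $d\ge C$, $b\ge d^C$ and $B,m\ge1$ be integers with
\[
B\,m^{12}\log^4d\le c\,d .
\]
There is a distribution over $\cM(d,b)$ under which every learner with $M\le Bdb$ bits satisfies $\Pr[a_t=y(x_t)]\le0.51$ for all $t\le2^m$. In particular, $\E R_T\ge0.49\,T$ for all $T\le2^m$.
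\end{theorem}

\begin{corollary}
Let $d^C\le b\le d^{O(1)}$, fix $\delta\in(0,1)$, and let $d$ be large.
\begin{enumerate}
\item With $d^{2-\delta}b$ bits, worst-case expected regret is at least $0.49\,T$ for every $T\le2^{d^{\delta/13}}$.
\item Expected regret $d^{O(1)}T^{1-\delta}$ on $\cM(d,b)$ requires $\Omega(d^2b/\log^{16}d)$ bits, and $O(d^2b)$ bits suffice.
\item With $d^{2-\delta}b$ bits and fewer than $2^{d^{\delta/13}}$ independent examples, no one-pass algorithm learns halfspaces of margin $2^{-b/2}$ to expected error below $0.49$. The same holds for the squared error of noiseless linear regression with $\|x\|\le1$, $\|w\|\le2^{b/2}$ and labels in $\{\pm1\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $m=\lceil d^{\delta/13}\rceil$ for the first claim and $m=O(\log d)$ for the second. For the third, each reward reveals the label, and a prediction of the wrong sign has squared error at least one.
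\end{proof}

\subsection{The hard instances}

We may assume $d=3k(m+1)+1$ for an integer $k$. Otherwise we use the largest smaller dimension of this form and append independent coordinates $\pm d^{-3}$, which only affects constants. Set
\begin{gather*}
L=2^{\lfloor b/(8m+8)\rfloor},\qquad \rho=L^{-3},\qquad \tau=2^d,\qquad
\gamma=\frac{k}{8d\log d},\qquad \eps=L^{-\gamma/2}+e^{-\tau},\\
\theta=\frac{\gamma k^2}{32d},\qquad \alpha=\Big\lceil\frac{2d}{\theta}\Big\rceil,\qquad
s=2\Big\lfloor\frac{\gamma k}{32}\Big\rfloor,\qquad n=2s .
\end{gather*}
Since $k\ge d/(7m)$, we have $s=\Omega(d/(m^2\log d))$, $\theta=\Omega(d/(m^3\log d))$, $\alpha=O(m^3\log d)$ and $\log L=\Omega(b/m)$. For small enough $c$ it follows that $s\ge2$ and
\begin{equation}\label{eq:budget}
n\le\frac{\gamma k}8,\qquad n+2\le\frac k4,\qquad M+2\log L\le\frac{s\theta}{2\alpha^2}\log L ,
\end{equation}
even after adding $m+1$ bits to $M$. We choose $C$ last, so that $\Lambda\le L$ and $\Lambda\eps\le2^{-d}$ for each $\Lambda$ in the proof. This is possible because $\gamma\ge1/d$.

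Let $p_j=d-3kj$. Draw independent \emph{keys} $K^j$ uniformly from $[0,1]^{p_j\times3k}$, for $j=1,\dots,m+1$. The keys determine the MDP. To generate a state, draw a uniform sign $y$ and standard Gaussian vectors $g^1,\dots,g^{m+1}\in\R^{3k}$, and put
\begin{equation}\label{eq:state}
x^{m+1}=y,\qquad x^{j-1}=\big(g^j,\;K^jg^j+\rho x^j\big),\qquad x=x^0/d^3 .
\end{equation}
We condition every Gaussian coordinate to lie in $[-d,d]$.

The map from $(g^1,\dots,g^{m+1},y)$ to $x^0$ is a diagonal scaling with entries in $[2^{-3b/8},1]$, followed by a unit lower triangular matrix with entries in $[0,1]$. The triangular matrix has norm at most $d$, and its inverse has norm at most $d2^d$. Hence $\|x\|\le1$, $\E[xx^\top]\succeq2^{-b}I$, and $y=\langle w,x\rangle$ with $\|w\|\le2^{b/2}$. The MDP thus belongs to $\cM(d,b)$.

\subsection{Two lemmas}

Let $F$ be a bounded measurable function on positive semidefinite $p\times p$ matrices, where $s\le p\le d$. Let $W$ be the average of $gg^\top$ over $N=16^d$ independent standard Gaussian vectors $g\in\R^p$. Let $Q$ be a standard Gaussian $p\times s$ matrix. For a complex measure $\omega$ on symmetric $s\times s$ matrices, define
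\[
\cW F(AA^\top)=\E\,F(AWA^\top),\qquad
\cI F(AA^\top)=\int\E\big[e^{i\tr(Q\Omega Q^\top)}F(AQQ^\top A^\top)\big]\,\omega(d\Omega).
\]
By rotation invariance, neither value depends on the choice of the square factor $A$. The operator $\cW$ perturbs the covariance very slightly. The function $\cI F$ is a weighted average of a function of only $s$ Gaussian examples, the columns of $AQ$.

\begin{lemma}[Interpolation]\label{lem:interp}
For each $p$ there is an $\omega$ of total variation at most $\Lambda$ such that $\cW F=\cI F$ whenever $F(\Sigma)$ depends only on $V^\top\Sigma V$ for some $V\in\R^{p\times s}$.
\end{lemma}

We prove this in Appendix~\ref{app:interp} and fix such an $\omega$. The next lemma, proved in Section~\ref{sec:rank}, is the only place where the memory bound is used.

\begin{lemma}[Rank reduction]\label{lem:rank}
Let $p\le d-3k$, let $K$ be uniform on $[0,1]^{p\times3k}$, and let $G$ be a standard Gaussian $3k\times n$ matrix. Let $h$ be a measurable map from $\R^{3k\times n}\times\R^{p\times n}$ to complex $2^M\times2^M$ matrices with $\|h\|_{\rm row}\le1$. Let $\mu$ be a complex measure on $\R^{p\times n}$ with $\widehat\mu(\Xi)=0$ whenever $\operatorname{rank}\Xi\le s$. Then
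\[
\E_K\Big\|\int\E_G\,h(G,KG+\rho X)\,\mu(dX)\Big\|_{\rm row}\le\Lambda\eps\int(1+\|X\|)\,|\mu|(dX).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Removing the conditioning in \eqref{eq:state} changes the law of the first $2^m$ states by at most $2^{m+1}de^{-d^2/2}$ in total variation. It therefore suffices to prove $|\E[a_ty_t]|\le0.01$ without the conditioning, for each fixed $t\le2^m$, where $y_t$ is the label at round $t$.

Add a counter to the memory and freeze the memory after $t-1$ rounds. Then $z_t$ is the state of a time-homogeneous chain after $2^m$ steps. Define
\[
\Phi_K(\Sigma)=\begin{pmatrix}I&K^\top\\K&KK^\top+\rho^2\Sigma\end{pmatrix},\qquad
\Sigma_{m+1}=0,\qquad\Sigma_{j-1}=\Phi_{K^j}(\Sigma_j).
\]
Given the keys, $x^0=\xi+\rho^{m+1}ye_d$, where $\xi\sim\mathcal N(0,\Sigma_0)$ is independent of $y$. Averaging the memory update over $y$ and the learner's randomness gives a stochastic matrix $\Pi(\xi)$. The function $\Pi$ does not depend on the keys. Put
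\[
F_0(\Sigma)=F_0^\circ(\Sigma)=\E_{\xi\sim\mathcal N(0,\Sigma)}\Pi(\xi),\qquad
F_j^\circ(\Sigma)=\big[F_{j-1}^\circ(\Phi_{K^j}\Sigma)\big]^2,\qquad
F_j(\Sigma)=\big[(\cW F_{j-1})(\Phi_{K^j}\Sigma)\big]^2 .
\]
These are stochastic matrices, and the functions $F_j,F_j^\circ$ depend only on $K^1,\dots,K^j$. The true $2^m$-step transition matrix is $F_m^\circ(\Sigma_m)$.

\medskip\noindent\textbf{Bounding the effect of the perturbation.}
We have $\mathrm{TV}(\mathcal N(0,W),\mathcal N(0,I))\le2\|W-I\|$. This is trivial if $\|W-I\|\ge1/2$ and follows from Pinsker's inequality otherwise. Also $\E\|W-I\|\le2d/\sqrt N$. Since $F_j^\circ$ is the expectation of a stochastic matrix determined by $2^j$ Gaussian examples,
\[
\|\cW F_j^\circ-F_j^\circ\|_{\rm row}\le2^j\cdot8d/\sqrt N .
\]
Thus $\Delta_j=\sup_\Sigma\|\cW F_j(\Sigma)-F_j^\circ(\Sigma)\|_{\rm row}$ satisfies $\Delta_j\le2\Delta_{j-1}+2^j\cdot8d/\sqrt N$, with $\Delta_{-1}=0$. It follows that $\Delta_m\le2^{-d}$.

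\medskip\noindent\textbf{Reducing $2^j$ rounds to $s$ examples.}
We claim that for every fixed $\Sigma$ and $j\le m$,
\begin{equation}\label{eq:ind}
\E\|(\cW-\cI)F_j(\Sigma)\|_{\rm row}\le\eps_j(1+\tr\Sigma),\qquad\eps_0=0,\quad\eps_j=\Lambda(\eps_{j-1}+\eps),
\end{equation}
with $\Lambda$ independent of $j$. Since $m\le d$, this gives $\eps_m\le\Lambda\eps$.

For $j=0$, apply $\cW-\cI$ to the measure-valued map $\Sigma\mapsto\mathcal N(0,\Sigma)$. The Fourier transform of $\mathcal N(0,\Sigma)$ at $v$ depends only on $v^\top\Sigma v$. By Lemma~\ref{lem:interp}, the resulting measure is zero.

For the inductive step, write $K=K^j$ and $\widetilde F(\Sigma)=[(\cI F_{j-1})(\Phi_K\Sigma)]^2$. The key $K$ is independent of $F_{j-1}$. Moreover $\|\cI F_{j-1}\|_{\rm row}\le\Lambda$ and $\tr\Phi_K\Sigma\le\Lambda+\tr\Sigma$. The inductive hypothesis gives
\[
\E\|F_j(\Sigma)-\widetilde F(\Sigma)\|_{\rm row}\le\Lambda\eps_{j-1}(1+\tr\Sigma).
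\]
Applying $\cW-\cI$ to this difference costs another factor $\Lambda$. It remains to bound $(\cW-\cI)\widetilde F$.

Use the square factor $\left(\begin{smallmatrix}I&0\\K&\rho\Sigma^{1/2}\end{smallmatrix}\right)$ of $\Phi_K\Sigma$ and expand the product. This yields
\[
\widetilde F(\Sigma)=\iint\Big[\int\E_G\,h(G,KG+\rho X)\,\mu_\Sigma(dX)\Big]\omega(d\Omega')\,\omega(d\Omega''),
\]
where $h$ and $\mu_\Sigma$ depend on $\bar\Omega=\diag(\Omega',\Omega'')$ as follows. If $C'$ and $C''$ are the first and last $s$ columns of $\binom GY$, then
\[
h(G,Y)=e^{i\tr(G\bar\Omega G^\top)}F_{j-1}(C'C'^\top)F_{j-1}(C''C''^\top).
\]
The measure $\mu_\Sigma$ is the law of $\Sigma^{1/2}Q$ weighted by $e^{i\tr(Q\bar\Omega Q^\top)}$, where $Q$ is now a standard Gaussian $p_j\times n$ matrix.

By rotation invariance of $Q$, the value $\widehat\mu_\Sigma(\Xi)$ depends on $\Sigma$ only through $\Xi^\top\Sigma\Xi$. Lemma~\ref{lem:interp} shows that the Fourier transform of $\mu=(\cW-\cI)\mu_\Sigma$ vanishes on matrices of rank at most $s$. Also $\int(1+\|X\|)\,d|\mu|\le\Lambda(1+\tr\Sigma)$. Applying Lemma~\ref{lem:rank} conditionally on the earlier keys and integrating over $\Omega',\Omega''$ proves \eqref{eq:ind}.

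\medskip\noindent\textbf{The last key hides the label.}
The matrix $\Sigma_m$ depends only on the row vector $K=K^{m+1}$, which is independent of $F_m$. In computing $\E[a_ty_t]$ we may therefore replace $F_m^\circ(\Sigma_m)$ by $\cI F_m(\Sigma_m)$, at a cost of $2^{-d}+\Lambda\eps$.

The integrand defining $\cI F_m(\Sigma_m)$ depends on $K$ only through $KG$, where $G$ is a standard Gaussian $3k\times s$ matrix. The state $x_t$ depends on $(K,y_t)$ only through $Kg+\rho y_t$, where $g$ is a fresh Gaussian vector. Fix all variables other than $(K,y_t)$. What remains has the form $\E[y_tf(KG,Kg+\rho y_t)]$ with $|f|\le1$.

Let $u$ be the shortest vector with $u^\top G=0$ and $u^\top g=1$. The arguments of $f$ are $K'G$ and $K'g$, where $K'=K+\rho y_tu^\top$. The laws of $K\pm\rho u^\top$ are within total variation $2\rho\sqrt d\,\|u\|$. Finally $1/\|u\|$ is a chi variable with $3k-s\ge3$ degrees of freedom, so $\E\|u\|\le1$. Integrating against $\omega$ gives
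\[
|\E[a_ty_t]|\le2^{-d}+\Lambda\eps+\Lambda\rho\le0.01 .\tag*{$\square$}
\]

\section{Rank Reduction}\label{sec:rank}

A function $h$ can see the fine-scale matrix $X$ in two ways. It may cancel the noise in a few combinations of rows, using what the old memory state knows about $K$. It may also copy a few combinations of columns into the new memory state. The first two lemmas below isolate these rows and columns. The third converts a bound on average over all inputs into a bound on the inputs that actually occur.

Call a distribution $\nu$ on $\B\subset\R^{p\times k}$ \emph{regular} if
\[
\nu(c+Z\B)\le\Lambda|\det Z|^{k-\theta}
\]
for every $c$ and every $p\times p$ contraction $Z$. A sequence of random matrices is regular if each has a regular distribution given its predecessors. For a function $f$ on $\R^{k\times n}\times\R^{p\times n}$, let
\[
\cT_Kf(Y)=\int f(G,KG+Y)\,dG .
\]
Note that $\|\cT_Kf\|_1\le\|f\|_1$.

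\begin{lemma}[Regular keys]\label{lem:keys}
Let $E\subset[0,1]^{p\times3k}$ have measure at least $\eta>0$. There are a matrix $\bar K$, a contraction $D$ with $|\det D|^\theta\ge(\eta/\Lambda)^{\alpha^2}$, and a regular sequence $(K_0,K_1,K_2)$ such that $\bar K+D[K_0\;K_1\;K_2]\in E$ almost surely.
\end{lemma}

\begin{lemma}[Splitting]\label{lem:split}
Let $K$ be regular, let $|f|\le1$ be supported in $5\tau\B$, and let $\eta>0$. There are finitely many restrictions $f_i$ of $f$ to disjoint sets, and $n\times n$ contractions $Z_i$, such that $\|f-\sum_if_i\|_1\le\eta$, $|\det Z_i|^{k/4}\ge\eta/\Lambda$, and for all $u\in\R^{p\times n}$,
\[
\E\|\cT_Kf_i(\cdot+u)-\cT_Kf_i\|_1\le\Lambda\|uZ_i^{-1}\|\,\|f_i\|_1 .
\]
\end{lemma}

\begin{lemma}[Flattening]\label{lem:flat}
Let $(K_1,K_2)$ be regular, and let $G_1,G_2$ be standard Gaussian $k\times n$ matrices, independent of each other and of $(K_1,K_2)$. Let $e(G_1,G_2,Y)\in[0,1]$ vanish unless $\|G_1\|,\|G_2\|\le\tau$. Then
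\[
\E\,e(G_1,G_2,K_1G_1+K_2G_2)\le\Lambda\Big(\E\int e(G_1,G_2,Y)\,dY\Big)^{\gamma/2}.
\]
\end{lemma}

The proofs are in Appendices~\ref{app:keys}--\ref{app:flat}.

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Normalize so that $\int(1+\|X\|)\,d|\mu|=1$. Fix a row $(h_z)_z$ of $h$ and put
\[
\Psi(K)=\sum_z\Big|\int\E_G\,h_z(G,KG+\rho X)\,\mu(dX)\Big|\le1,\qquad\eta=2^{-M}/L .
\]
We show that every set $E$ of keys of measure at least $\eta$ carries a probability distribution under which $\E\Psi\le\Lambda\eps$, with $\Lambda$ independent of $E$. The set $\{\Psi>\Lambda\eps\}$ must then have measure less than $\eta$. A union bound over the $2^M$ rows bounds the expected row norm by $\Lambda\eps+1/L$, as required.

\medskip\noindent\textbf{Fixing a few rows.}
Apply Lemma~\ref{lem:keys} to $E$ and draw $K=\bar K+D[K_0\;K_1\;K_2]$. Let $S$ be the orthogonal projection onto the left singular vectors of $D$ with singular value below $1/L$. By \eqref{eq:budget},
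\[
\operatorname{rank}S\le\frac{\alpha^2\log(\Lambda/\eta)}{\theta\log L}\le\frac s2 .
\]
Disintegrate $\mu=\int\mu_v\,\lambda(dv)$ over the value $v=SX$, with each $|\mu_v|$ a probability measure. Then $a_v=\int(1+\|X\|)\,d|\mu_v|$ satisfies $a_v\ge1$ and $\int a_v\,d\lambda=1$.

If $\operatorname{rank}\Xi\le s/2$, then $\widehat\mu(\Xi+S\Xi')=0$ for all $\Xi'$. So the measure $\widehat\mu_v(\Xi)\lambda(dv)$ has zero Fourier transform, and $\widehat\mu_v(\Xi)=0$ for almost every $v$. By continuity and separability, this holds for all such $\Xi$ simultaneously. Hence, for almost every $v$,
\begin{equation}\label{eq:kill}
\int f(XP)\,\mu_v(dX)=0\quad\text{for all bounded measurable $f$ and all $P$ of rank at most $s/2$.}
\end{equation}

Fix such a $v$. Put $\widetilde X=\rho D^{-1}(I-S)X$, so that $\|\widetilde X\|\le\|X\|/L^2$. Splitting $G$ into three blocks of $k$ rows, we have
\[
KG+\rho X=\bar KG+\rho v+D\big(K_0G_0+K_1G_1+K_2G_2+\widetilde X\big).
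\]
Treat $G_1,G_2$ as parameters and define
\[
f_z(G_0,Y)=h_z(G,\bar KG+\rho v+DY)\,\varphi(G_0)\,\mathbf 1\{\max_i\|G_i\|\le\tau,\ \|Y\|\le4\tau\},
\]
where $\varphi$ is the standard Gaussian density. Then $|f_z|\le1$ and $\sum_z\|f_z\|_1\le\Lambda$. Let
\[
e(G_1,G_2,Y)=\sum_z\Big|\int\cT_{K_0}f_z(Y+\widetilde X)\,\mu_v(dX)\Big|\in[0,1].
\]
The indicator matters only if some $\|G_i\|>\tau$ or $\|\widetilde X\|>1$. Therefore the contribution of $v$ to $\E\Psi$ is at most
\begin{equation}\label{eq:contrib}
\E\,e(G_1,G_2,K_1G_1+K_2G_2)+3e^{-\tau}+a_v/L^2 .
\end{equation}

\medskip\noindent\textbf{Fixing a few columns.}
For fixed $G_1,G_2$, split each $f_z$ into pieces $f_{z,i}$ by Lemma~\ref{lem:split}. Let $P_{z,i}$ be the orthogonal projection onto the right singular vectors of $Z_{z,i}$ with singular value below $1/L$. By \eqref{eq:budget}, its rank is at most $4\log(\Lambda/\eta)/(k\log L)\le s/2$.

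By \eqref{eq:kill}, the function $X\mapsto\cT_{K_0}f_{z,i}(Y+\widetilde XP_{z,i})$ integrates to zero against $\mu_v$, so we may subtract it inside $e$. Since $\|\widetilde X(I-P_{z,i})Z_{z,i}^{-1}\|\le\|X\|/L$, Lemma~\ref{lem:split} gives
\[
\E_{K_0}\int e(G_1,G_2,Y)\,dY\le2^M\eta+\frac{\Lambda a_v}L\sum_z\|f_z\|_1\le\frac{\Lambda a_v}L .
\]
Apply Lemma~\ref{lem:flat} conditionally on $K_0$, followed by Jensen's inequality. The first term of \eqref{eq:contrib} is at most $\Lambda(a_v/L)^{\gamma/2}$, so \eqref{eq:contrib} is at most $\Lambda a_v\eps$. Integrating over $v$ gives $\E\Psi\le\Lambda\eps$.
\end{proof}

\section{Discussion}

With linear values and badly scaled features, learning in polynomially many steps requires memory for about $d$ full-precision transitions. This is as much as a least-squares method spends on its covariance matrix. On $\cM(d,b)$, storing raw transitions in a coreset is optimal up to logarithmic factors among all uses of memory. The hard instances are well conditioned in an unknown basis, so the obstacle is remembering that basis.

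The result has three limitations. It needs $b\ge d^C$, and so does not settle the conjecture of \cite{ssv} for polynomial condition numbers. The exponent $1/12$ is not optimized. Finally, the lower bound applies to every class containing $\cM(d,b)$, including that of \cite{lazic}, but we prove the matching upper bound only for $\cM(d,b)$.

\appendix
\section*{Appendix}

\section{Preliminaries}

All matrix spaces below have dimension less than $d^2$, so unit balls have volume between $1/\Lambda$ and $\Lambda$. Smooth cutoffs are built from $e^{-1/t}$, so their derivatives up to order $2d^2$ are bounded by $\Lambda$.

\medskip\noindent\textbf{Envelopes.}
Let $\kappa$ be the probability density on $\R^{p\times n}$ proportional to $(1+\|Y\|)^{-d^2}$. Let $\kappa_Z$ be the density of $YZ$ when $Y\sim\kappa$. For $f\ge0$,
\begin{equation}\label{eq:local}
(f*\kappa_Z)(Y+uZ)\le(1+\|u\|)^{d^2}(f*\kappa_Z)(Y).
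\end{equation}
Further convolution with a nonnegative kernel preserves this inequality.

\medskip\noindent\textbf{Frequency decomposition.}
For $\Xi\in\R^{p\times n}$, let $\cD(\Xi)=\det(I+\Xi^\top\Xi)^{1/2}\ge\|\Xi\|$. Fix a smooth bump $\psi\ge0$ on symmetric $n\times n$ matrices, supported on $I/2\preceq V\preceq I$, with $\int\psi(ZZ^\top)|\det Z|^{-n}dZ=1$. Define kernels $\psi_Z$ by
\[
\widehat\psi_Z(\Xi)=\psi\big(Z(I+\Xi^\top\Xi)Z^\top\big).
\]
The measure $|\det Z|^{-n}dZ$ is invariant under right multiplication, so
\begin{equation}\label{eq:unity}
\int\widehat\psi_Z(\Xi)\,|\det Z|^{-n}\,dZ=1\qquad\text{for every }\Xi .
\end{equation}
Only contractions contribute, and they have Lebesgue measure at most $\Lambda$. On the support of $\widehat\psi_Z$,
\begin{equation}\label{eq:support}
\|\Xi Z^\top\|\le\sqrt n,\qquad 2^{-n}\le\cD(\Xi)\,|\det Z|\le1 .
\end{equation}
As a function of $\Xi Z^\top$, the multiplier $\widehat\psi_Z$ has bounded support and derivatives bounded by $\Lambda$. Integration by parts gives $|\psi_Z|\le\Lambda\kappa_Z$.

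\begin{lemma}[Smoothing]\label{lem:smooth}
Let $K$ be regular, and let $f(G,Y)$ be bounded, compactly supported, and zero for $\|G\|>\tau$. Then
\[
\E\int\cD(\Xi)^{k/2}\,|\widehat{\cT_Kf}(\Xi)|^2\,d\Xi\le\Lambda\|f\|_2^2 .
\]
\end{lemma}

\begin{proof}
We have $\widehat{\cT_Kf}(\Xi)=\widehat f(-K^\top\Xi,\Xi)$. Let $\chi(G)$ be a smooth cutoff equal to one on $\tau\B$, so that $|\widehat\chi(U)|\le\Lambda(1+\|U\|)^{-d^2}$. Since $f=f\chi$, the Cauchy--Schwarz inequality gives
\[
|\widehat f(-K^\top\Xi,\Xi)|^2\le\Lambda\int|\widehat f(U,\Xi)|^2\,(1+\|U+K^\top\Xi\|)^{-d^2}\,dU .
\]
For any $U'$, the set $\{K\in\B:\|U'+K^\top\Xi\|\le1\}$ lies in a translate of $3Z\B$, where $Z=(I+\Xi\Xi^\top)^{-1/2}$. It is covered by $\Lambda$ translates of $Z\B$, so its probability is at most $\Lambda\cD(\Xi)^{\theta-k}\le\Lambda\cD(\Xi)^{-k/2}$. Summing over a cover by unit balls gives the same bound for $\E(1+\|U+K^\top\Xi\|)^{-d^2}$. Plancherel's theorem finishes the proof.
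\end{proof}

\section{Proof of Lemma~\ref{lem:keys}}\label{app:keys}

For a center $\bar K$ and a contraction $D$, let $E'$ be the set of $(K_0,K_1,K_2)\in\B^3$ with $\bar K+D[K_0\;K_1\;K_2]\in E$. Integrating against the uniform distribution on $\B$, define
\[
u_2(K_0,K_1)=\int\mathbf 1_{E'}\,dK_2,\qquad u_1(K_0)=\int u_2^\alpha\,dK_1,\qquad u_0=\int u_1^\alpha\,dK_0 .
\]
Choose $(\bar K,D)$ to maximize $u_0|\det D|^\theta$ within a factor of two. The cube is covered by $\Lambda$ translates of $\B^3$. By Jensen's inequality, some choice with $D=I$ has $u_0\ge(\eta/\Lambda)^{\alpha^2}$. Since $u_0\le1$ always, the chosen $D$ satisfies the determinant bound.

Draw $K_0,K_1,K_2$ successively from the distributions $\nu_0,\nu_1,\nu_2$ with densities $u_1^\alpha/u_0$, $u_2^\alpha/u_1$ and $\mathbf 1_{E'}/u_2$. The triple lies in $E'$ almost surely.

\medskip\noindent\textbf{Bounds for a fixed box.}
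Fix a contraction $Z$ and boxes $H_i=c_i+Z\B$, each of relative volume $v=|\det Z|^k$. Compare the chosen pair with the pair $(\bar K+D[c_0\;c_1\;c_2],\,DZ)$. Restricting the three integrals of the latter to $H_i\cap\B$ gives
\[
\E\Big[\frac{\mathbf 1_{H_0}(K_0)}v\Big(\E\Big[\frac{\mathbf 1_{H_1}(K_1)}v\Big(\frac{\nu_2(H_2)}v\Big)^\alpha\,\Big|\,K_0\Big]\Big)^\alpha\Big]\le2|\det Z|^{-\theta}.
\]
If $c_i$ is uniform on $2\B$, each point of $\B$ lies in $H_i$ with probability $2^{-pk}v$. Average the display over two of the three centers and use Jensen's inequality. The three choices give
\begin{equation}\label{eq:box}
\frac{\nu_0(H_0)}v\le\Lambda|\det Z|^{-\theta},\qquad
\E\Big(\frac{\nu_i(H_i)}v\Big)^\alpha\le\Lambda|\det Z|^{-\theta}\quad(i=1,2).
\end{equation}
In particular, $\nu_0$ is regular.

\medskip\noindent\textbf{Bounds for all boxes.}
Let $\mathcal U$ be the open operator-norm ball of radius $1/3$ around $I$. Take a maximal family $\mathcal Z$ of contractions for which the sets $Z\mathcal U$ are disjoint. These sets have volume $|\det Z|^p\operatorname{vol}\mathcal U$ and lie in the operator-norm ball of radius two. Hence $\sum_{Z\in\mathcal Z}|\det Z|^p\le\Lambda$. By maximality, every contraction $Z'$ satisfies $Z'\B\subset2Z\B$ and $|\det Z|\le\Lambda|\det Z'|$ for some $Z\in\mathcal Z$.

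For each $Z\in\mathcal Z$, take a maximal subset of $\B$ that is $1$-separated in the norm with unit ball $Z\B$. The boxes $c+Z\B$ centered at these points cover $\B$. There are at most $\Lambda|\det Z|^{-k}$ of them, and at most $\Lambda$ meet any translate of $2Z\B$.

Let $Y_i=\sup_{c,Z}\nu_i(c+Z\B)/|\det Z|^{k-\theta}$, where $Z$ ranges over all contractions. Summing \eqref{eq:box} over the boxes just constructed gives
\[
\E Y_i^\alpha\le\Lambda\sum_{Z\in\mathcal Z}|\det Z|^{\alpha\theta-\theta-k}\le\Lambda\qquad(i=1,2),
\]
because $\alpha\theta\ge2d\ge p+k+\theta$. By Markov's inequality, the event $\{Y_1,Y_2\le\Lambda\}$ has probability at least $3/4$. This event depends only on $(K_0,K_1)$.

Condition $K_0$ on the set where the event has conditional probability at least $1/2$. That set has probability at least $1/2$. Then, given $K_0$, condition $K_1$ on the event. Each step increases probabilities by at most a factor of two, so the resulting sequence is regular.\hfill$\square$

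\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

Let $q=k+p$ and view $f$ as a function on $\R^{q\times n}$. For an $n\times n$ contraction $Z$, define the score of a box $c+\B Z$ as the remaining mass of $|f|$ in it divided by $|\det Z|^{q-k/4}$. While the total remaining mass exceeds $\eta$, choose a box $c_i+\B Z_i$ whose score is within a factor of two of the supremum. Remove the remaining part of $f$ on that box and call it $f_i$.

Some unit ball has score at least $\eta/\Lambda$. Since $|f|\le1$, every score is at most $\Lambda|\det Z|^{k/4}$. Hence $|\det Z_i|^{k/4}\ge\eta/\Lambda$. The mass removed in a step is therefore bounded below, and the process stops.

Rescale a piece to $g(C)=f_i(c_i+CZ_i)|\det Z_i|^q/\|f_i\|_1$. Then $g$ is supported in $\B$ and $\|g\|_1=1$. By the choice of the box, the mass of $|g|$ in any $c+\B Z$ is at most $2|\det Z|^{q-k/4}$. Let $u_Z$ be the uniform density on $(2\sqrt n)^{-1}\B Z$. It follows that
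\[
\|g*u_Z\|_2^2\le\|g*u_Z\|_\infty\le\Lambda|\det Z|^{-k/4}.
\]
By \eqref{eq:support} and $\|K\|\le1$, we have $\widehat u_Z(-K^\top\Xi,\Xi)\ge1/2$ on the support of $\widehat\psi_Z$. On that support, $|\widehat{\cT_Kg}|\le2|\widehat{\cT_K(g*u_Z)}|$. Combining \eqref{eq:unity}, \eqref{eq:support} and Lemma~\ref{lem:smooth} gives
\[
\E\int\|\Xi\|^2|\widehat{\cT_Kg}(\Xi)|^2\,d\Xi\le\Lambda\int|\det Z|^{-n-2+k/2-k/4}\,dZ\le\Lambda,
\]
where the integral is over contractions and we used $n+2\le k/4$.

The function $\cT_Kg$ is supported in $2\B$. Plancherel's theorem and the Cauchy--Schwarz inequality thus give $\E\|\cT_Kg(\cdot+u)-\cT_Kg\|_1\le\Lambda\|u\|$. Finally, writing $c_i=(G_c,Y_c)$,
\[
\cT_Kf_i(Y)=\|f_i\|_1\,|\det Z_i|^{-p}\,\cT_Kg\big((Y+KG_c-Y_c)Z_i^{-1}\big).
\]
A change of variables proves the lemma.\hfill$\square$

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

We first treat functions of limited resolution. Convolutions in this section act on the variable $Y$.

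\begin{lemma}\label{lem:sample}
Let $K$ be regular and let $G$ be an independent standard Gaussian $k\times n$ matrix. Let $f(G,Y)\in[0,1]$ vanish for $\|G\|>\tau$, and put $\beta=\E\int f(G,Y)\,dY$. For every $n\times n$ contraction $Z$,
\[
\E(f*\kappa_Z)(G,KG)\le\Lambda|\det Z|^{-\gamma k/4}\beta^\gamma .
\]
\end{lemma}

\begin{proof}
By rotation invariance of $G$ and $\kappa$, assume $Z=\diag(\delta_1,\dots,\delta_n)$ with $0<\delta_1\le\dots\le\delta_n\le1$. Let $J$ be the least integer with $2^J>n$. Put $t_\ell=\delta_{2^\ell}$ for $\ell<J$, and $t_J=1$. Define
\[
f_0=f*\kappa_Z,\qquad f_{\ell+1}=f_\ell*\kappa_{t_{\ell+1}I},\qquad q_\ell=f_\ell/f_{\ell+1},
\]
with $q_\ell=0$ when $f(G,\cdot)$ vanishes almost everywhere. By \eqref{eq:local}, the functions $f_\ell$ and $q_\ell$ change by at most a factor $\Lambda$ when each column $i$ of $Y$ moves by at most $\Lambda\max(\delta_i,t_\ell)$. We refer to this as \emph{local constancy}.

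Let $\zeta=\gamma(J+1)\le k/(4d)$. We will show that
\begin{equation}\label{eq:ratio}
\E\,q_\ell(G,KG)^\zeta\le\Lambda|\det Z|^{-\gamma k/4}\qquad(\ell<J).
\end{equation}
This suffices. Indeed, $t_J=1$ gives $\E f_J(G,KG)\le\Lambda\beta$, and $f_0\le f_0^\gamma=f_J^\gamma\prod_\ell q_\ell^\gamma$. H\"older's inequality with $J+1$ factors then proves the lemma.

Fix $\ell$. Let $j=\min(2^{\ell+1},n)$, $P=\lfloor k/(2j)\rfloor\ge k/(4j)$, $t=t_{\ell+1}$, and $\Gamma(K)=\E_G\,q_\ell(G,KG)^\zeta$. The function $\Gamma$ changes by at most a factor $\Lambda$ on balls of radius $t_\ell$. By regularity, such balls have probability at most $\Lambda t_\ell^{p(k-\theta)}$. Therefore
\begin{equation}\label{eq:togauss}
\E\,\Gamma(K)^P\le\Lambda t_\ell^{-p\theta}\int_{2\B}\Gamma^P
\le\Lambda t_\ell^{-p\theta}\sup_{K'}\E\big[\Gamma(K'+tK'')^P\,\mathbf 1\{\|K''\|\le1\}\big],
\end{equation}
where $K''$ is standard Gaussian. We show that the last expectation is at most $\Lambda$.

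Let $G_{[j]}$ denote the first $j$ columns of $G$. For $i>j$ we have $\delta_i\ge t$. So for $\|K''\|\le1$, local constancy gives $q_\ell(G,(K'+tK'')G)\le\Lambda\,\bar q(G,K''G_{[j]})$, where
\[
\bar q(G,u)=q_\ell\big(G,K'G+t[u\;0]\big)\,\mathbf 1\{\|u\|\le\tau\},\qquad u\in\R^{p\times j}.
\]
Whenever $\bar q(G,\cdot)$ is nonzero, local constancy and the definition of $f_{\ell+1}$ also give
\[
\int\bar q(G,u)\,du\le\frac{\Lambda}{f_{\ell+1}(G,K'G)}\int_{\|Y\|\le2\tau}f_\ell(G,K'G+tY)\,dY\le\Lambda .
\]

Expand the $P$-th power in \eqref{eq:togauss} using $P$ independent copies of $G$. Replace each factor by $\bar q^\zeta$, and then drop the restriction on $K''$. Reveal the pairs $(G,K''G_{[j]})$ one copy at a time.

Given the past and the current $G$, the matrix $K''G_{[j]}$ is Gaussian with density at most $V^{-p}$. Here $V$ is the volume spanned by the columns of $G_{[j]}$ after projecting away from the at most $k/2$ columns used earlier. By Jensen's inequality, the conditional mean of $\bar q^\zeta$ is at most $\Lambda V^{-p\zeta}$.

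Given the past, $V$ is a product of $j$ independent chi variables, each with at least $k/4+1$ degrees of freedom. Since $p\zeta\le k/4$, we have $\E V^{-p\zeta}\le\Lambda$. Each of the $P$ factors thus contributes at most $\Lambda$, as claimed. We conclude that
\[
\E\,\Gamma(K)\le\Lambda t_\ell^{-p\theta/P}\le\Lambda\big(t_\ell^{2^\ell}\big)^{-8d\theta/k}\le\Lambda|\det Z|^{-\gamma k/4},
\]
using $|\det Z|\le t_\ell^{2^\ell}$ and $8d\theta/k=\gamma k/4$. This is \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $\beta=\E\int e\,dY$, which we may assume finite. Approximating in $L^1$ of the two measures in the statement, we may assume that $e$ is a smooth compactly supported function times the indicator of $\|G_1\|,\|G_2\|\le\tau$. Put
\[
H(G_2,Y)=\E_{G_1}e(G_1,G_2,K_1G_1+Y),\qquad H_Z=H*\psi_Z .
\]
Then $|H_Z|\le\Lambda$, and \eqref{eq:unity} gives $H=\int H_Z|\det Z|^{-n}dZ$ pointwise. Lemma~\ref{lem:smooth} and \eqref{eq:support} give
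\[
\E_{K_1,G_2}\int|H_Z|^2\,dY\le\Lambda|\det Z|^{k/2}\beta .
\]
The Fourier transform of $H_Z$ is supported on $\|\Xi Z^\top\|\le\sqrt n$. So $H_Z$ is unchanged by a smooth frequency cutoff whose kernel is bounded by $\Lambda\kappa_Z$. By the Cauchy--Schwarz inequality, $|H_Z|^2\le\Lambda\,|H_Z|^2*\kappa_Z$.

Apply Lemma~\ref{lem:sample} to $|H_Z|^2/\Lambda$ and $K_2$, conditionally on $K_1$. Jensen's inequality gives
\[
\E|H_Z(G_2,K_2G_2)|^2\le\Lambda|\det Z|^{-\gamma k/4}\big(|\det Z|^{k/2}\beta\big)^\gamma=\Lambda|\det Z|^{\gamma k/4}\beta^\gamma .
\]
Since $n\le\gamma k/8$, integrating over contractions yields
\[
\E H(G_2,K_2G_2)\le\Lambda\beta^{\gamma/2}\int|\det Z|^{\gamma k/8-n}\,dZ\le\Lambda\beta^{\gamma/2}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:interp}}\label{app:interp}

We use three standard facts about $s\times s$ matrices \cite[Chapters 2 and 3]{muirhead}. Here $\Gamma_s$ is the multivariate gamma function.
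\begin{enumerate}
\item The map $Y\mapsto YY^\top$ sends Lebesgue measure to $\pi^{s^2/2}\Gamma_s(s/2)^{-1}\det(V)^{-1/2}\,dV$ on $V\succ0$.
\item The leading $s\times s$ block $W_s$ of $W$ has density proportional to $\det(V)^{(N-s-1)/2}e^{-N\tr V/2}$.
\item If $a>(s-1)/2$ and $Z$ is complex symmetric with positive definite real part, then
\[
\int_{V\succ0}\det(V)^{a-(s+1)/2}e^{-\tr ZV}dV=\Gamma_s(a)\det(Z)^{-a}.
\]
\end{enumerate}

Let $u(V)=c_0\det(V)^{(N-s)/2}e^{-(N-1)\tr V/2}$ for $V\succ0$, and $u(V)=0$ otherwise. By the first two facts we can choose $c_0$ so that, for a standard Gaussian $s\times s$ matrix $Y$ and all bounded $f$,
\begin{equation}\label{eq:reweight}
\E[u(Y^\top Y)f(YY^\top)]=\E f(W_s).
\end{equation}
The same facts give $\int u\le\Lambda\,\E[\det(W_s)^{1/2}e^{\tr W_s/2}]\le\Lambda\,\E e^{\tr W_s}\le\Lambda$. By the third fact,
\[
|\widehat u(\Omega)|=\widehat u(0)\,\Big|\det\Big(I+\frac{2i\Omega}{N-1}\Big)\Big|^{-(N+1)/2}\le\Lambda\Big(1+\frac{4\|\Omega\|^2}{N^2}\Big)^{-N/4}.
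\]
Fourier inversion therefore gives $u(V)=c_1\int\widehat u(\Omega)e^{i\tr\Omega V}d\Omega$, with $c_1\le\Lambda$.

For a standard Gaussian $q\in\R^s$, let $\chi(\Omega)=\E e^{iq^\top\Omega q}=\det(I-2i\Omega)^{-1/2}$. Define
\[
\omega(d\Omega)=c_1\,\widehat u(\Omega)\,\chi(\Omega)^{-(p-s)}\,d\Omega .
\]
We have $|\chi(\Omega)|^{-(p-s)}\le(1+4\|\Omega\|^2)^{d^2/4}$. Rescaling $\Omega$ by $N$ shows that the total variation of $\omega$ is at most $\Lambda N^{O(d^2)}\le\Lambda$.

Suppose $F(\Sigma)$ depends only on $V^\top\Sigma V$. Both $W$ and the weighted law of $Q$ are invariant under rotations of $\R^p$. We may therefore assume that the columns of $A^\top V$ lie in the span of the first $s$ coordinate vectors. Then $F(AWA^\top)=f(W_s)$ and $F(AQQ^\top A^\top)=f(YY^\top)$ for the same $f$, where $Y$ consists of the first $s$ rows of $Q$. Integrating out the other rows of $Q$ cancels the factor $\chi(\Omega)^{-(p-s)}$. Thus $\cI F(AA^\top)$ is the left side of \eqref{eq:reweight} and $\cW F(AA^\top)$ is its right side.\hfill$\square$

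\end{document}
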